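# Simultaneous Minimization of the Levels of a Binary Decision Diagram with Random Don't Cares

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An ordered binary decision diagram (BDD) [1, 2] reads the variables in a fixed order and keeps one node for each subfunction that arises. For a completely specified function, two partial assignments need different nodes exactly when some continuation tells them apart. One diagram is therefore the smallest in every level at once.

This fails for a function given by examples. Takenaga and Yajima [3] prove that minimizing the width or the number of nodes of a consistent BDD is NP-complete. [4] and [5] show that approximation is also hard. [6] excludes the ratio $L^{1-\epsilon}$, where $L$ is the input length, unless NP = RP.

Two features of the reductions in [3] suggest a question. First, the difficulty lies in one level, where the problem is graph coloring, and the examples are arranged so that the neighboring levels can be minimized together with it. Heuristics that work level by level [7] also depend on this, but in general the levels can be far from simultaneously minimizable [8]. Second, the labels in [3] do not depend on the graph. The graph only decides which examples are withheld. *What happens if the don't cares are placed at random, and only the labels are chosen by an adversary?*

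In this paper we answer this question. Each of the $N=2^n$ assignments is specified independently with probability $p$, and the labels are chosen afterwards. Let $w$ be the minimum width, and let $\chi$ be the largest of the minimum widths of the individual levels. Let $\omega$ be the largest number of partial assignments in one level that the examples tell apart pairwise. Clearly $\omega\le\chi\le w$. We prove the following for almost every choice of the don't cares.

- The maximum of $w/\chi$ over all labelings is $\min(pN,\,1/p)$, up to a factor polynomial in $n$.
- The maximum of $w/\omega$ is $\min(pN,\,1/p^2)$, up to such a factor. A BDD and a lower bound certificate within this ratio can be found in polynomial time.
- For constant $p<1$, both problems of [3] can therefore be approximated within a factor polylogarithmic in the input length. Neither can be approximated within any constant unless NP = RP.

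The closest positive results that we know concern learning from a teacher whose answers are randomly missing [9, 10] or wrong [11]. There a small target is fixed before the faults are drawn. Here the labels may depend on the don't cares, and the existence of a small BDD is the conclusion.

Our proofs borrow the description of cuts by packed trees from [13] and the idea of a small fingerprint from [14]. Lemma 3 is an agreement theorem in the spirit of direct product testing [12].

## 2 Binary Decision Diagrams and Random Care Sets

The variable ordering is fixed as $x_1,\dots,x_n$, and logarithms are to base 2. In *level* $i$ $(0\le i\le n)$ we write a point of $\{0,1\}^n$ as $ay$, with a *row* $a\in\{0,1\}^i$ and a *column* $y\in\{0,1\}^{n-i}$.

For a Boolean function $f$, let $f_a(y)=f(ay)$. Let $width_i(f)$ be the number of different $f_a$ in level $i$, and let $width(f)=\max_i width_i(f)$. These are the level sizes and the width of the quasi-reduced BDD of $f$, with the value nodes counted as level $n$. The smallest BDD of $f$ has between $width(f)$ and $(n+1)\,width(f)$ nodes. Changing $f$ at $t$ points increases its width by at most $t$. We write $dist(g,h)$ for the number of points where $g$ and $h$ differ.

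A set of examples consists of a *care set* $D\subseteq\{0,1\}^n$ and a *labeling* $\varphi:D\to\{0,1\}$. A *completion* is a Boolean function that agrees with $\varphi$ on $D$. The *errors* of a row $a$ against a function $h$ are the points $ay\in D$ with $\varphi(ay)\ne h(y)$.

Two rows $a,a'$ of one level *conflict* if there is a column $y$ with $ay,a'y\in D$ and $\varphi(ay)\neq\varphi(a'y)$. Otherwise they are *compatible*. A *fooling set* is a set of pairwise conflicting rows.

**Definition :** With $f$ ranging over the completions of $\varphi$, let
$$w(\varphi)=\min_f\max_i width_i(f),\qquad \chi(\varphi)=\max_i\min_f width_i(f).$$
Let $\omega(\varphi)$ be the maximum size of a fooling set.

The inner minimum in $\chi$ is the chromatic number of the conflict graph of level $i$. Completing by zeros, we see that $\omega\le\chi\le w\le |D|+1$.

From now on, $D$ contains each point independently with probability $p\in[1/N,1]$. A statement holds for *almost every* $D$ if its probability tends to 1 as $n\to\infty$. Algorithms are given $p$. We put
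$$d=\lceil 40n/p\rceil .$$

We use two standard inequalities [15, Chapter 2]. If $X$ is a sum of independent 0-1 variables with mean $\mu$, and $x\ge0$, then
$$\Pr[X\le \mu/4]\le \exp(-\mu/4),\qquad \Pr[X\ge 2\mu+x]\le \exp(-x).\tag{1}$$
Next, let $Y$ count the members of a fixed family of sets that are contained in $D$, and let $\mu=E[Y]$. Let $\bar\Delta$ be the sum of $\Pr[A\cup B\subseteq D]$ over all ordered pairs of intersecting members, including $A=B$. Janson's inequality states that, for $x>0$,
$$\Pr[Y\le\mu-x]\le\exp(-x^2/2\bar\Delta).\tag{2}$$

## 3 Minimum BDD Identification on Random Care Sets

### 3.1 Minimizing All the Levels at the Same Time

**Theorem 1** For almost every $D$, every labeling $\varphi$ satisfies $w(\varphi)=O(n^2/p)\cdot\chi(\varphi)$.

**Proof** We first show that few rows can hide large differences within a family of functions, even if the family is chosen after $D$.

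Let $H$ be a set of Boolean functions on the columns of one level. Let $dist_a(g,h)$ count the columns $y$ with $ay\in D$ and $g(y)\neq h(y)$. We call a row $a$ *deceptive* for $H$ if some $g,h\in H$ satisfy
$$dist(g,h)>d+4\,dist_a(g,h)/p .$$

**Lemma 1** For almost every $D$, in every level and for every $H$, at most $d|H|$ rows are deceptive.

**Proof** Suppose that there are more. Form a multigraph on $H$ in which each deceptive row $a$ is an edge joining one witnessing pair $g_a,h_a$. It has no loops.

Take a smallest $U\subseteq H$ with $|U|\ge2$ that spans at least $d(|U|-1)$ edges. Every nonempty proper subset $V$ of $U$ spans at most $d(|V|-1)$ edges. Hence every partition of $U$ into $t$ parts is crossed by at least $d(t-1)$ edges. By the theorem of Tutte and Nash-Williams [16, 17], this condition gives $d$ edge-disjoint spanning trees on $U$. Together they have $L=d(|U|-1)$ edges.

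Let $Z$ consist of the points $ay$ such that $a$ is an edge of these trees and $g_a(y)\ne h_a(y)$. Put $s=|Z|$. Summing the defining inequality over the $L$ edges gives
$$s>dL,\qquad |Z\cap D|<ps/4 .$$

We count the sets $Z$ of size $s$ that can arise from $d$ such trees with $dL<s$, without reference to $D$. A column $y$ colors $U$ by $h\mapsto h(y)$, and the points of $Z$ in this column are the edges whose ends have different colors. One of the trees contains at most a fraction $1/d$ of these edges. Its share determines the coloring up to complementation, and hence determines all of them.

Thus $Z$ is determined by the level, the list of the $L$ rows with their endpoints (tree by tree), and a nonempty set of at most $u=\lfloor s/d\rfloor$ points. As $|U|\le N$ and $L\le u$, the number of possibilities is at most
$$(n+1)\cdot 2N^{3u}\cdot N^{u}\le N^{5u}\le\exp(ps/8).$$
By (1), each of them satisfies $|Z\cap D|<ps/4$ with probability at most $\exp(-ps/4)$. The total probability over $d<s\le N$ is at most $N\exp(-5n)$. □

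The next lemma joins unrelated solutions for the individual levels into one BDD. We allow errors because they are needed in 3.2.

**Lemma 2** Let $D$ satisfy Lemma 1, and let $k\ge1$ and $r,\beta\ge0$. Suppose that each level $i$ has a set $H_i$ of at most $k$ functions such that every row, with at most $r$ exceptions, has at most $\beta$ errors against some member of $H_i$. Then a completion of width
$$O\big(n(1+n\beta)(r+dk)\big)$$
can be computed from the $H_i$ in time polynomial in $N$ and $k$.

**Proof** For each nonexceptional row $a$, choose such a member $h^a$. Call a row of level $i$ *bad* if it is exceptional, or if $i\ge1$ and it is deceptive for
$$H_i\cup\{h_b\mid h\in H_{i-1},\ b\in\{0,1\}\}.$$
There are at most $B=(n+1)(r+3dk)$ bad rows in all. Let $P$ consist of the bad rows and all their prefixes. Every extension of a row outside $P$ is outside $P$.

Let $a\notin P$ with $|a|<n$, and let $b\in\{0,1\}$. The row $ab$ has at most $\beta$ errors against each of $(h^a)_b$ and $h^{ab}$. Since it is not deceptive,
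$$dist\big((h^a)_b,h^{ab}\big)\le d+8\beta/p\le\delta,\qquad\text{where }\delta=d(1+\beta).$$
Put $H_i'=\{h^a\mid a\notin P,\ |a|=i\}$. For each $h\in H_i'$ with $i<n$ and each $b$, we can therefore fix a function $next(h,b)\in H'_{i+1}$ within distance $\delta$ of $h_b$.

Define $f(ay)=h^a(y)$, where $a$ is the shortest prefix of the point that is outside $P$. On the points of $P$ itself, let $f$ equal $\varphi$ where that is defined, and 0 elsewhere.

We bound $width_j(f)$. The rows in $P$ contribute at most $B$ subfunctions. Any other subfunction has the form $h_u$ with $h\in H_i'$, $i\le j$ and $|u|=j-i$. Choose such a representation with $i$ as large as possible. There are at most $k$ subfunctions with $i=j$.

If $i<j$, write $u=bu'$. By maximality, $(h_b)_{u'}\ne next(h,b)_{u'}$. So $u'$ is a prefix of one of the at most $\delta$ points where $h_b$ and $next(h,b)$ differ. This leaves at most $\delta$ choices of $u'$ for each $(i,h,b)$. Therefore
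$$width(f)\le B+k+2nk\delta .$$

There are at most $|P|+1\le(n+1)B+1$ minimal rows outside $P$, and $f$ violates at most $\beta$ examples in each. Correcting these points gives the required completion. □

To prove the theorem, take for each $i$ a completion that minimizes $width_i$, and let $H_i$ be its set of subfunctions in level $i$. Apply Lemma 2 with $k=\chi(\varphi)$ and $r=\beta=0$. □

### 3.2 Fooling Sets and an Approximation Algorithm

Theorem 1 starts from optimal colorings, which may be hard to find. We now start from a weaker assumption, namely that a greedy search finds no large fooling set.

**Theorem 2** There is a polynomial time algorithm which, for almost every $D$ and every labeling $\varphi$, finds a completion $f$ and a fooling set $F$ with
$$width(f)=O(n^{17}/p^2)\cdot|F|.$$
In particular, $w(\varphi)=O(n^{17}/p^2)\cdot\omega(\varphi)$.

**Proof** The *ratio* of a cut of a graph is the number of crossing edges divided by the number of vertices on the smaller side. The *expansion* of the graph is the minimum ratio. In a graph with $v\ge2$ vertices, the polynomial time algorithm of Leighton and Rao [18] finds a cut whose ratio is at most $c_0\log v$ times the expansion, where $c_0\geq1$ is a constant. Put
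$$\eta=\frac1{32c_0n^2},\qquad T=\Big\lceil\frac{1000n^2}{\eta^2p}\Big\rceil=O(n^6/p),\qquad \beta=\Big\lceil\frac{1000nT}{\eta}\Big\rceil=O(n^9/p).$$

For a set $U$ of rows of one level, let $maj_U(y)$ be the majority label of the examples $ay$ with $a\in U$. Ties, including the case of no examples, are resolved as 0.

**Lemma 3** For almost every $D$, the following holds for every labeling and every level. Let $G$ be a graph on a set $U$ of at least two rows, with maximum degree at most $3T$ and expansion at least $\eta T$, in which adjacent rows are compatible. Then at least half of the rows of $U$ have at most $\beta$ errors against $maj_U$.

**Proof** Put $q=p\eta T/4$. We establish two properties of $D$ that do not involve labels, and then apply them.

*1. Thin points.* Let $t=\lceil\eta T\rceil$, so that $t\ge d$. Fix $t$ rows and $d$ columns. By (1), the probability that each of these columns has fewer than $q$ points of $D$ in these rows is at most $\exp(-ptd/4)\le\exp(-10nt)$. There are at most $(n+1)N^{2t}$ choices, so for almost every $D$ this never happens.

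Call a point $ay$ with $a\in U$ *thin* if fewer than $q$ neighbors $a'$ of $a$ satisfy $a'y\in D$. Every degree in $G$ is at least $t$. Hence there are at most $d|U|$ thin points.

*2. Cuts with short descriptions.* Fix a graph $G$ with the stated degree and expansion, and a set $Z$ of points in its rows. For each column $y$, let
$$S_y=\{a\in U\mid a'y\in Z\text{ for some neighbor }a'\text{ of }a\}.$$
Let $S'_y$ be the smaller of $S_y$ and $U\setminus S_y$, and put $s=\sum_y|S_y'|$. We define two counts.

- $X$ is the number of points $ay\in D$ with $a\in S'_y$.
- $Y$ is the number of pairs $\{ay,a'y\}\subseteq D$ such that $aa'$ is an edge with exactly one end in $S_y$.

We have $E[X]=ps$ and $\mu=E[Y]\ge p^2\eta Ts$. An edge meets at most $6T$ others, so $\bar\Delta\le\mu(1+6pT)\le7pT\mu$. Let $\Lambda=4n(|E(G)|+|Z|)$. Apply (1) with $x=\Lambda$, and apply (2) with $x=\mu/2+7pT\Lambda$, for which $x^2\ge14pT\mu\Lambda$. Except with probability $2\exp(-\Lambda)$, we obtain
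$$X\le2ps+\Lambda,\qquad Y\ge p^2\eta Ts/2-7pT\Lambda.\tag{3}$$
As $G$ has no isolated vertices, there are at most $(n+1)N^{2g+z}$ choices of $(G,Z)$ with $g\ge1$ edges and $z$ points. By the union bound, almost every $D$ satisfies (3) for all of them.

*3. Counting the errors.* Now let the labeling be given, and let $M$ be the total number of errors of the rows of $U$ against $maj_U$. Call two points adjacent if they have the same column and adjacent rows. By compatibility, a point of $D$ adjacent to an error is itself an error. Thus every error that is not thin is adjacent to at least $q$ errors.

We choose greedily a set $Z$ of errors such that every error that is not thin is adjacent to a member of $Z$. By averaging, each choice can serve at least a fraction $q/M$ of those not yet served. Since $M\exp(-n)<1$, we obtain $|Z|\le nM/q+1$. Consequently
$$\Lambda\le 8nT|U|+4n^2M/q.$$

For this $Z$, every point $ay\in D$ with $a\in S_y$ is an error, and every error $ay$ with $a\notin S_y$ is thin. In each column at most half of the examples in $U$ are errors, so $U\setminus S_y$ holds at least as many examples of that column as $S_y$ does. Therefore
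$$X\ge M-d|U|.$$
A pair counted by $Y$ has an error at its end in $S_y$, so its other end is a thin error. Therefore
$$Y\le qd|U|.$$

The second inequality of (3) now gives $ps\le d|U|/2+14\Lambda/\eta$. The first then gives
$$M\le2d|U|+\frac{29\Lambda}{\eta}\le2d|U|+\frac{232nT|U|}{\eta}+\frac{464n^2}{p\eta^2T}\,M .$$
The last coefficient is less than $1/2$. Hence $M\le500nT|U|/\eta\le\beta|U|/2$, and the lemma follows. □

The following algorithm takes a positive integer $k$. It returns either a fooling set of size greater than $k$ or a completion.

**[Algorithm LevelCover]**

1 : For each level $i$, let $A$ be the set of all rows and let $H_i=\emptyset$. Repeat steps 2 to 4 while $|A|\ge2kT$.

2 : Put $\Delta=\lfloor|A|/2k\rfloor$. Take an edge-maximal graph $J$ on $A$ that joins only compatible rows and has maximum degree at most $\Delta$. If more than $k\Delta$ rows have degree less than $\Delta$, return a maximal fooling set among these rows.

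3 : Start with the single piece $A$. Whenever the Leighton-Rao algorithm finds a cut of ratio less than $\Delta/8n$ in the subgraph of $J$ induced by a piece, split the piece along it. Let $U$ be a final piece with at least two rows.

4 : Add $maj_U$ to $H_i$. Delete from $A$ all rows with at most $\beta$ errors against it.

5 : When all levels are finished, apply Lemma 2 with $r=2kT$.

In step 2, any two compatible rows of degree less than $\Delta$ are adjacent, by maximality. Each such row is thus compatible with at most $\Delta-1$ others among them. Hence a returned fooling set has more than $k$ rows.

If nothing is returned, $J$ has at least $|A|\Delta/4$ edges. In step 3, a row is on the smaller side of a split at most $n$ times, so at most $|A|\Delta/8$ edges are cut. Therefore $U$ exists. The graph $J[U]$ has expansion at least $\Delta/(8c_0n^2)=4\eta\Delta$. In particular, $|U|>4\eta\Delta$.

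To apply Lemma 3, note that $\Delta\ge T$, and keep each edge of $J[U]$ independently with probability $T/\Delta$. By (1), a given degree exceeds $3T$ with probability at most $\exp(-T)$. A given cut with $j$ rows on its smaller side keeps fewer than $\eta Tj$ edges with probability at most $\exp(-\eta Tj)$. There are at most $N^j$ such cuts, so all these probabilities sum to less than 1. Hence some subgraph of $J[U]$ satisfies the assumptions of Lemma 3. The algorithm does not need to find it.

Step 4 therefore deletes at least $2\eta\Delta\ge\eta|A|/2k$ rows. It follows that $|H_i|\le\lceil2kn/\eta\rceil=O(kn^3)$. By Lemma 2, the completion has width
$$O\big(n^2\beta\,(kT+dkn^3)\big)=O(kn^{17}/p^2).$$

Run the algorithm for $k=1,2,4,\dots$ until it returns a completion, which happens by $k=N$. Let $F$ be the fooling set from the preceding run, or a single row if $k=1$. Then $|F|>k/2$.

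The time is polynomial in $N$. (If step 4 ever deletes nothing, $D$ is exceptional, and we stop and complete by zeros.) If $p>N^{-1/2}$, almost every $D$ has at least $\sqrt N/4$ points, so the time is polynomial in the input length. If $p\le N^{-1/2}$, completion by zeros already has width $O(1/p+n)$ for almost every $D$. □

A fooling set is also a lower bound on the number of nodes. This gives the following.

**Corollary 1** For almost every $D$ and every labeling, the minimum width and the minimum number of nodes can be approximated in polynomial time within $O(n^{17}/p^2)$ and $O(n^{18}/p^2)$, respectively.

### 3.3 Optimality of the Bounds

**Theorem 3** For almost every $D$, there are labelings with the following properties.

1. $\chi\le3$ and $w=\Omega(\min(pN,1/p)/n^3)$.
2. $\omega=O(n)$ and $w=\Omega(\min(pN,1/p^2)/n^6)$.
3. If $0<p<1$ is constant, $\chi\le3$ and $w=\Omega(\sqrt n/\log^2n)$.

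**Proof** We work in a subcube obtained by fixing the first $n-\ell$ variables, and give the label 0 to every example outside it. Let $Q\subseteq\{0,1\}^\ell$ be the care set in the subcube. In each level of the subcube, we regard $Q$ as a bipartite graph between rows and columns.

**Propositions** 1. For every nonempty $Q'\subseteq Q$, some labeling that vanishes outside $Q'$ has $w\ge|Q'|/2\ell^2$.

2. If $Q$ is a forest in every level, then every labeling of $Q$ gives $\chi\le3$.

**Proof** 1. For $2\le W\le2^\ell$, at most $W^{2\ell W}\le2^{2\ell^2W}$ functions of $\ell$ variables have width at most $W$. There are $2^{|Q'|}$ labelings.

2. Any labeling of the edges of a forest has the form $g(a)\oplus h(y)$. The corresponding level needs only the subfunctions $h$, $h\oplus1$ and $0$. A level above the subcube needs at most two subfunctions. □

We now prove the three parts.

*Part 1.* Let $\mu=\min(pN,1/p)$. We may assume $\mu\ge n^3$, since otherwise a constant labeling suffices. Take the largest $\ell\le n$ with $p^22^\ell\le1/n$. Then $E|Q|\ge\mu/2n$, and so $|Q|\ge\mu/8n$ for almost every $D$.

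In one level, the expected number of cycles of length $2t$ is at most $(p^22^\ell)^t\le n^{-t}$. The sum over $t\ge2$ and over all levels is $O(1/n)$. Hence both propositions apply.

*Part 2.* Let $\mu=\min(pN,1/p^2)$. We may assume $\mu\ge n^6$, so that $p\le n^{-3}$. Take the largest $\ell\le n$ with $p^32^\ell\le n^{-3}$. Then $p2^\ell\ge\mu/2n^3$. Let $j_0$ be the largest integer with $p2^{j_0}\le1/2$, and note that $j_0<\ell$.

Let $Q'$ consist of the points of $Q$ that are alone in their column in level $j_0$ of the subcube. Each column independently contains such a point with probability at least $p2^{j_0}/2$. Hence $|Q'|\ge p2^\ell/8$ for almost every $D$. Proposition 1 gives a labeling with $w=\Omega(\mu/n^5)$. Since it vanishes outside $Q'$, there are no conflicts among the rows of the subcube in levels up to $j_0$.

A later level has $C\le2/(p^2n^3)$ columns. Fix $t=cn$ of its rows, where $c$ is a large constant. Call a column *shared* if it has at least two points of $Q$ in these rows, and *heavy* if it has at least four. Let $X_1$ be the number of shared columns, and let $X_2$ be the number of points of $Q$ that these rows have in heavy columns.

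For large $n$ we have $Ct^2p^2\le1/2$, $tp^{3/4}\le1/2$ and $t^2p\le1$. Therefore
$$\Pr[X_1\ge2nt]\le(Ct^2p^2)^{2nt}\le N^{-2t},$$
$$E[p^{-X_2/4}]\le\Big(1+\sum_{j\ge4}(tp^{3/4})^j\Big)^C\le\exp(2Ct^4p^3)\le3 .$$
The second bound gives $\Pr[X_2\ge16t]\le3p^{4t}$. There are at most $\min(N,p^{-3})^t$ choices of rows in each level. So for almost every $D$, all choices satisfy $X_1<2nt$ and $X_2<16t$.

At least $t/2$ of the chosen rows then have at most 32 examples in heavy columns. Assign a random bit to each heavy column. On average, at least $2^{-33}t$ rows agree with these bits at all such examples. Hence some $2^{-33}t$ rows have no mutual conflict in a heavy column.

Each other shared column causes at most two conflicts, so these rows contain fewer than $4nt$ conflicting pairs. For large $c$, this is less than the number of their pairs. Thus no $t$ rows of the subcube form a fooling set. The rows outside the subcube are pairwise compatible, and so $\omega\le t$.

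*Part 3.* Let $\pi=\min(p,1-p)$, and take the largest even $\ell$ with $\pi^{2^\ell}\ge2^{-n/2}$. Then $2^\ell=\Theta(n)$. For almost every $D$, one of the $2^{n-\ell}$ subcubes has exactly the care set $Q=\{zz\mid z\in\{0,1\}^{\ell/2}\}$. In every level, either the row or the column determines $z$, so $Q$ is a forest. Both propositions apply. □

Theorems 1 to 3 and the bound $w\le|D|+1$ give the answer stated in the introduction.

**Corollary 2** For almost every $D$, up to factors polynomial in $n$,
$$\max_\varphi\frac{w(\varphi)}{\chi(\varphi)}=\min\Big(pN,\frac1p\Big),\qquad \max_\varphi\frac{w(\varphi)}{\omega(\varphi)}=\min\Big(pN,\frac1{p^2}\Big).$$

We note that high density cannot replace randomness. For odd $n$, the care set consisting of all points $1y$ and all points $0zz$ has density above $1/2$. By the propositions, it has a labeling with $\chi\le3$ and $w=\Omega(\sqrt N/n^2)$.

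### 3.4 Hardness of Approximation

**Theorem 4** Fix a rational $0<p<1$ and a constant $c\geq1$. Suppose that a polynomial time algorithm has the following property for all large $n$: with probability at least $1/2$ over $D$, it finds for every labeling a consistent BDD whose width is at most $c$ times the minimum. Then NP = RP. The same holds for the number of nodes.

**Proof** We reduce from the following problem.

**Definition :** CLIQUE PARTITION

Input : An undirected graph $G$.

Output : The minimum number $\theta$ of cliques that partition its vertices.

**Lemma 4** For every constant $c'$ there is a constant $\Delta$ such that CLIQUE PARTITION is NP-hard with gap $c'$ on graphs of maximum degree at most $\Delta$.

**Proof** For every constant $c'$ there is a constant $B\ge2$ for which the following is NP-hard [19, 20]. We are given an integer $k$ and a set system in which each set has at most $B$ elements and each element lies in at most $B$ sets. We must distinguish $\tau\le k$ from $\tau>3c'k$, where $\tau$ is the minimum size of a cover.

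For each element $x$, list the sets containing it as $S_1(x),\dots,S_B(x)$, with repetitions if necessary. Let $t=2^BB^5$. The vertices of $G$ are the tuples $(x,i_1,\dots,i_B)$ with $1\le i_l\le t$. Such a vertex carries the *tokens* $(S_l(x),i_l)$, and two vertices are adjacent if they share a token. The degree is at most $B^2t^B$. The tokens of the sets in a cover show that $\theta\le t\tau$.

Two different tokens are carried together by at most $B^3t^{B-2}$ vertices. Consider a clique with no common token. Fix one member, and for each of its tokens fix a member that lacks it. Every member of the clique meets all the fixed members, so it carries one of at most $B^2$ pairs of different tokens. Hence the clique has at most $B^5t^{B-2}$ vertices.

In an optimal partition, select a common token from every clique that has one. At most $2\theta/t$ sets have at least $t/2$ of their tokens selected. An element not covered by these sets has at least $(t/2)^B$ vertices without a selected token, and those vertices lie in cliques with no common token. So at most $\theta\,2^BB^5/t^2=\theta/t$ elements are uncovered. Therefore $t\tau/3\le\theta\le t\tau$. □

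Let $G$ have $M$ vertices and maximum degree at most $\Delta$, where $\Delta\geq1$. Name the vertices by strings of $\lambda=\lceil\log M\rceil$ bits.

*1. Short strings for the vertices* (compare [21]). Color $G$ with $\Delta^2+1$ colors so that vertices at distance one or two have different colors. For each color, bit position and bit value, let $S$ be the set of vertices with that color and that bit. The string $\gamma_v$ has one entry for each $S$. The entry is 1 if $v\in S$, it is $*$ if $v\notin S$ has a neighbor in $S$, and it is 0 otherwise.

Adjacent vertices never have opposite bits in an entry. Suppose that $u\ne v$ are not adjacent. At most one of $v$ and its neighbors has the color of $u$, and some $S$ contains $u$ but not that vertex. In this entry, $\gamma_u$ is 1 and $\gamma_v$ is 0.

Fix a constant $K=2^\kappa\ge\Delta+1$, so that $M\le K\theta$. For $j\in\{0,1\}^\kappa$, let $\gamma_{v,j}=\gamma_v\,j\,1^\lambda$. Its length is $L=O(\log M)$.

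*2. Finding the strings in $D$.* Let $\pi=\min(p,1-p)$, and choose $r=O(\log M)$ with $2^r\pi^{KL}\ge8M$. Put $\ell=r+\kappa+L$ and $n=2\ell$, so that $N$ is polynomial in $M$. Write a point as $(a,j,u,z)$, with parts of lengths $r,\kappa,\ell,L$. Let $e_s$ denote the $s$-th unit vector.

Draw $D$. We say that $a$ *suits* $v$ if the following hold for every $j$.

1) For $1\le s\le L$, the point $(a,j,0^\ell,e_s)$ is in $D$ iff $\gamma_{v,j}(s)\ne*$.

2) For $1\le i\le\ell$, there is an $s>L-\lambda$ with $(a,j,e_i,e_s)\in D$.

For large $M$, this has probability at least $\pi^{KL}(1-K\ell(1-p)^\lambda)\ge\pi^{KL}/2$, independently for different $a$. By (1), except with probability $M\exp(-M)$, every vertex is suited by at least $M$ rows. We then choose distinct rows $a_v$ suiting the vertices $v$. Give each point $(a_v,j,0^\ell,e_s)\in D$ the label $\gamma_{v,j}(s)$, and give all other points of $D$ the label 0.

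*3. Lower bounds.* Let $f$ be a completion, and let $1\le i\le\ell$. The rows $a_vj0^{i-1}$ and $a_{v'}j'0^{i-1}$ conflict unless $j=j'$ and the vertices $v,v'$ are equal or adjacent. These rows therefore give at least $K\theta$ different subfunctions. By condition 2), each of them depends on its first variable. Hence every consistent BDD has width at least $K\theta$ and at least $\ell K\theta$ nodes.

*4. Upper bounds.* For each clique of an optimal partition, extend its strings $\gamma_v$ to one common binary string. Use these strings to fill in the points $(a_v,j,0^\ell,e_s)$, and put 0 everywhere else. This is a completion.

Up to level $r$ it has at most $M+1$ subfunctions in each level. In a later level, a subfunction is either zero, or the indicator of the all-zero string, or the one determined by a clique and the part of $j$ already read. The width is thus at most $K\theta+2\le2K\theta$, and the number of nodes is at most $6\ell K\theta$.

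Run the assumed algorithm and check that its output is consistent. Divide the width of the output by $K$, or its number of nodes by $\ell K$. The result is never less than $\theta$, and with probability at least $1/2-o(1)$ it is at most $6c\theta$. Rejecting whenever a step fails, we decide the gap problem of Lemma 4 for $c'>6c$ with one-sided error. □

## 4 Conclusion

When the don't cares are random, all the levels of a BDD can be minimized together up to a factor $O(n^2/p)$, whatever the labels are. Fooling sets determine the minimum width up to a factor $n^{O(1)}/p^2$. Both powers of $p$ are optimal. For constant $p<1$, the identification problems of [3] admit a polylogarithmic approximation ratio, but no constant ratio unless NP = RP.

We have not optimized the powers of $n$. For constant $p<1$, the largest value of $w/\chi$ lies between $\Omega(\sqrt n/\log^2n)$ and $O(n^2)$, and its exact order is open. It also remains to determine the best approximation ratio, and to find an efficiently checkable property of the care set that can replace randomness.

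## References

[1] S. B. Akers : "Binary Decision Diagrams", IEEE Trans. Comput., Vol.C-27, pp.509-516 (1978).

[2] R. E. Bryant : "Graph-Based Algorithms for Boolean Function Manipulation", IEEE Trans. Comput., Vol.C-35, pp.677-691 (1986).

[3] Y. Takenaga and S. Yajima : "NP-completeness of Minimum Binary Decision Diagram Identification Problems", RIMS Kokyuroku, Vol.833, pp.242-249 (1993).

[4] M. Sauerhoff and I. Wegener : "On the Complexity of Minimizing the OBDD Size for Incompletely Specified Functions", IEEE Trans. CAD, Vol.15 (1996).

[5] K. Hirata, S. Shimozono and A. Shinohara : "On the Hardness of Approximating the Minimum Consistent OBDD Problem", Proc. SWAT (1996).

[6] P. Chalermsook, B. Laekhanukit and D. Nanongkai : "Pre-Reduction Graph Products: Hardnesses of Properly Learning DFAs and Approximating EDP on DAGs", Proc. FOCS (2014), arXiv:1408.0828.

[7] T. R. Shiple, R. Hojati, A. L. Sangiovanni-Vincentelli and R. K. Brayton : "Heuristic Minimization of BDDs Using Don't Cares", Proc. DAC (1994).

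[8] F. Ablayev, A. Gainutdinova, K. Khadiev and A. Yakaryılmaz : "Very Narrow Quantum OBDDs and Width Hierarchies for Classical OBDDs", arXiv:1405.7849 (2014).

[9] D. Angluin and D. K. Slonim : "Randomly Fallible Teachers: Learning Monotone DNF with an Incomplete Membership Oracle", Machine Learning, Vol.14 (1994).

[10] N. H. Bshouty and A. Owshanko : "Learning Regular Sets with an Incomplete Membership Oracle", Proc. COLT (2001).

[11] D. Ron and R. Rubinfeld : "Learning Fallible Deterministic Finite Automata", Machine Learning, Vol.18 (1995).

[12] I. Dinur and E. Goldenberg : "Locally Testing Direct Products in the Low Error Range", Proc. FOCS (2008).

[13] D. R. Karger : "Minimum Cuts in Near-Linear Time", J. ACM, Vol.47 (2000).

[14] D. J. Kleitman and K. J. Winston : "On the Number of Graphs without 4-Cycles", Discrete Math., Vol.41 (1982).

[15] S. Janson, T. Łuczak and A. Ruciński : "Random Graphs", Wiley (2000).

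[16] W. T. Tutte : "On the Problem of Decomposing a Graph into n Connected Factors", J. London Math. Soc., Vol.36 (1961).

[17] C. St. J. A. Nash-Williams : "Edge-Disjoint Spanning Trees of Finite Graphs", J. London Math. Soc., Vol.36 (1961).

[18] T. Leighton and S. Rao : "Multicommodity Max-Flow Min-Cut Theorems and Their Use in Designing Approximation Algorithms", J. ACM, Vol.46 (1999).

[19] L. Trevisan : "Non-approximability Results for Optimization Problems on Bounded Degree Instances", Proc. STOC (2001).

[20] S. Sandeep : "Almost Optimal Inapproximability of Multidimensional Packing Problems", Proc. FOCS (2021), arXiv:2101.02854.

[21] N. Alon : "Covering Graphs by the Minimum Number of Equivalence Relations", Combinatorica, Vol.6 (1986).
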